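# Short convergence proofs for Mann type methods for split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Ansari and Yao proposed three Mann type algorithms for finding a solution of a split feasibility problem in Hilbert spaces that is also a fixed point of a nonexpansive mapping. Assuming, as they do, that such a point exists, we give short self-contained convergence proofs. First, we prove their weak convergence theorem for the extragradient-like algorithm, with one hypothesis removed. Second, we show that their strong convergence theorem for the viscosity algorithm is false as printed. We prove it under an additional condition, weaker than the one their proof tacitly uses, and without two of their other conditions. We also show that, under the printed hypotheses, the conclusion holds exactly when the differences of consecutive iterates tend to zero. The proof needs neither a prior bound on the iterates nor a lemma on real sequences. Finally, we prove their weak convergence theorem for the relaxed CQ algorithm, again with one hypothesis removed.

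**Keywords** Split feasibility problems · Nonexpansive mappings · Mann type iterative methods · Viscosity approximation · Relaxed CQ method

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$
The problem is due to Censor and Elfving [6]. Byrne's CQ algorithm [4] solves it by iterating $P_C(I-\lambda A^*(I-P_Q)A)$. Yang [23] replaced $C$ and $Q$ by half-spaces, and Xu [22] studied both methods in infinite dimensions.

Ceng, Ansari and Yao [5] required the solution to be, in addition, a fixed point of a nonexpansive mapping $S$. They stated two weak convergence theorems [5, Theorems 3.2 and 5.1] and, using Moudafi's viscosity method [12], a strong convergence theorem [5, Theorem 4.1]. Their proofs rest on the calculus of averaged mappings. For strong convergence they bound the iterates, compare consecutive iterates by Suzuki's lemma [16], show that the residuals vanish, and finish with Xu's lemma on real sequences [21].

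The shortest arguments known to us for schemes of this kind avoid Suzuki's lemma. Maingé [11] singles out the indices at which the distance $s_n$ to the expected limit increases. If there are only finitely many, a second argument, ending with Xu's lemma, is needed. The lemmas of Saejung and Yotkaew [14] and of He and Yang [8] package the two cases into one statement. For convergence theorems in this line of work, see [1,2,10]. Another known device is to divide the residual by the viscosity parameter $\theta_n$ before applying Xu's lemma; cf. [19]. These routes begin by bounding the whole sequence and end with a lemma on real sequences.

We borrow Maingé's idea of selecting indices, and the division by $\theta_n$, but we select the indices at which
$$s_{n+1}^2>(1-\tau\theta_n)s_n^2$$
for a suitable constant $\tau>0$. If there are finitely many, convergence is immediate. Otherwise a single inequality, (4.4) below, gives boundedness, vanishing residuals and convergence along these indices. At every other index the distance does not increase. This removes the boundedness induction, the second argument and the sequence lemmas. Averaged mappings are not needed either.

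One correction to [5] is unavoidable. The proof of its Theorem 4.1 applies Suzuki's lemma without a required lower bound on the weight of $x_n$, and the printed statement is false (Example 4.1). Our Theorem 4.1 gives a sufficient condition weaker than that lower bound. It also gives a necessary and sufficient condition, so it covers every instance in which the printed statement is true.

Section 2 proves the estimate common to the three algorithms. Sections 3, 4 and 5 treat the extragradient-like, viscosity and relaxed CQ algorithms, respectively. Section 4 does not depend on Sect. 3.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Recall that bounded sequences in a Hilbert space have weak cluster points and that closed convex sets are weakly closed. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $P_Kx$ is the only point $z\in K$ such that
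$$\langle x-z,y-z\rangle\le0,\quad\forall y\in K. \tag{2.1}$$
For finitely many $t_i\ge0$ with sum $1$, expanding the squares gives
$$\Big\|\sum_i t_iu_i\Big\|^2=\sum_i t_i\|u_i\|^2-\sum_{i<j}t_it_j\|u_i-u_j\|^2. \tag{2.2}$$

The first lemma is classical (see [7]). We include its proof for completeness.

**Lemma 2.1** *Let $K$ be a closed convex subset of a real Hilbert space and let $S:K\to K$ be nonexpansive.*

(i) *The fixed point set $\mathrm{Fix}(S)$ is closed and convex.*

(ii) *If $u_n\in K$, $u_n\rightharpoonup w$ and $u_n-Su_n\to0$, then $w\in\mathrm{Fix}(S)$.*

*Proof* (i) Closedness follows from continuity. Let $w=tp+(1-t)p'$ with $p,p'\in\mathrm{Fix}(S)$ and $t\in[0,1]$. By (2.2),
$$\|Sw-w\|^2\le t\|w-p\|^2+(1-t)\|w-p'\|^2-t(1-t)\|p-p'\|^2=0.$$

(ii) We have $w\in K$ and $\|u_n-Sw\|\le\|u_n-Su_n\|+\|u_n-w\|$. Since $\{u_n\}$ is bounded,
$$\|w-Sw\|^2=\lim_{n\to\infty}\big(\|u_n-Sw\|^2-\|u_n-w\|^2\big)\le0. \qquad\square$$

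Throughout the paper the step sizes satisfy
$$0<a\le\lambda_n\le b<2/\|A\|^2,\quad\forall n\ge0, \tag{2.3}$$
for some constants $a,b$. This is equivalent to the bounds on $\{\lambda_n\}$ in [5].

All three algorithms begin each iteration in the same way. Given $x_n\in\mathcal H_1$, $\beta_n\in[0,1]$ and closed convex sets $C_n\supset C$ and $Q_n\supset Q$, put
$$V_n=P_{C_n}\big(I-\lambda_nA^*(I-P_{Q_n})A\big),\qquad y_n=(1-\beta_n)x_n+\beta_nV_nx_n,\qquad z_n=V_ny_n. \tag{2.4}$$
We define the residual
$$r_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|(I-P_{Q_n})Ay_n\|^2.$$
The next lemma is a form of the usual descent estimate for the CQ algorithm; cf. [4,22].

**Lemma 2.2** *There is a constant $\kappa>0$ such that, for all $p\in\Gamma$ and $n\ge0$,*
$$\|y_n-p\|\le\|x_n-p\|\quad\text{and}\quad\|z_n-p\|^2\le\|x_n-p\|^2-\kappa r_n.$$

*Proof* For $x\in\mathcal H_1$, put $u=V_nx$ and $e=(I-P_{Q_n})Ax$. Applying (2.1) to $C_n$ and to $Q_n$ gives
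$$\langle x-u,p-u\rangle\le\lambda_n\langle e,Ap-Au\rangle\quad\text{and}\quad\langle e,Ap-Ax\rangle\le-\|e\|^2.$$
With $\sigma=\|A\|\sqrt{b/2}<1$ and $\kappa=(1-\sigma)\min\{1,2a\}$, it follows that
$$\begin{aligned}
\|u-p\|^2-\|x-p\|^2&=-\|x-u\|^2+2\langle x-u,p-u\rangle\\
&\le-\|x-u\|^2-2\lambda_n\|e\|^2+2\lambda_n\|A\|\,\|e\|\,\|x-u\|\\
&\le-(1-\sigma)\big(\|x-u\|^2+2\lambda_n\|e\|^2\big)\\
&\le-\kappa\big(\|x-u\|^2+\|e\|^2\big).
\end{aligned} \tag{2.5}$$
Taking $x=x_n$, and using (2.2) and $\beta_n\ge\beta_n^2$, we get
$$\|y_n-p\|^2\le\|x_n-p\|^2-\kappa\beta_n\|x_n-V_nx_n\|^2\le\|x_n-p\|^2-\kappa\|x_n-y_n\|^2.$$
Now add (2.5) with $x=y_n$. □

**Lemma 2.3** *Let $C_n=C$ and $Q_n=Q$ for all $n$, and let $S:C\to C$ be nonexpansive. If $x_n\rightharpoonup w$, $r_n\to0$ and $x_n-Sz_n\to0$ along a subsequence, then $w\in\mathrm{Fix}(S)\cap\Gamma$.*

*Proof* Along the subsequence, $z_n\rightharpoonup w$ and $z_n-Sz_n\to0$. Hence $w\in\mathrm{Fix}(S)\subset C$ by Lemma 2.1. Also $P_QAy_n\rightharpoonup Aw$, so $Aw\in Q$. □

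From now on we write $F=\mathrm{Fix}(S)\cap\Gamma$. This set is closed and convex by Lemma 2.1.

## 3 Mann type extragradient-like algorithm

The following is [5, Theorem 3.2] without the hypothesis $\liminf_{n\to\infty}\beta_n>0$.

**Theorem 3.1** *Let $S:C\to C$ be nonexpansive with $F\ne\emptyset$. Assume (2.3), and let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ with $0<\liminf_{n}\alpha_n\le\limsup_n\alpha_n<1$. Starting from any $x_0\in\mathcal H_1$, define*
$$\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nP_C(I-\lambda_nA^*(I-P_Q)A)x_n,\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(I-\lambda_nA^*(I-P_Q)A)y_n.
\end{cases}$$
*Then $\{P_Fx_n\}$ converges strongly to a point $z\in F$, and both $\{x_n\}$ and $\{y_n\}$ converge weakly to $z$.*

*Proof* In the notation (2.4), with $C_n=C$ and $Q_n=Q$, we have $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sz_n$. For $p\in F$, identity (2.2) and Lemma 2.2 give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\alpha_n)\big(\kappa r_n+\alpha_n\|x_n-Sz_n\|^2\big).$$
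Thus $\|x_n-p\|^2$ decreases to a limit $\ell(p)$, and consequently $r_n\to0$ and $x_n-Sz_n\to0$.

Let $z$ be any weak cluster point of the bounded sequence $\{x_n\}$. By Lemma 2.3, $z\in F$. Expanding $\|(x_n-z)+(z-p)\|^2$ along a subsequence converging weakly to $z$ gives
$$\ell(p)=\ell(z)+\|p-z\|^2,\quad\forall p\in F. \tag{3.1}$$
Taking $p=P_Fx_m$, we obtain
$$\|P_Fx_m-z\|^2\le\|x_m-P_Fx_m\|^2-\ell(z)\le\|x_m-z\|^2-\ell(z)\to0\quad(m\to\infty).$$
So every weak cluster point equals $\lim_mP_Fx_m$, and hence $x_n\rightharpoonup z$. Since $r_n\to0$, also $y_n\rightharpoonup z$. □

*Remark 3.1* Identity (3.1) is Opial's computation [13], and the convergence of the projections is a known property of Fejér monotone sequences [3,18]. The choice $p=P_Fx_m$ yields that convergence and the uniqueness of the cluster point at the same time.

## 4 Mann type viscosity algorithm

We now prove the corrected form of [5, Theorem 4.1].

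**Theorem 4.1** *Let $f:C\to C$ be a $\rho$-contraction with $\rho\in[0,1)$, and let $S:C\to C$ be nonexpansive with $F\ne\emptyset$. Starting from any $x_0\in\mathcal H_1$, define*
$$\begin{cases}
y_n=P_C(I-\lambda_nA^*(I-P_Q)A)x_n,\\
z_n=P_C(I-\lambda_nA^*(I-P_Q)A)y_n,\\
x_{n+1}=\theta_nf(y_n)+\mu_nx_n+\nu_nz_n+\delta_nSz_n,
\end{cases} \tag{4.1}$$
*where $\{\lambda_n\}$ satisfies (2.3) and $\{\theta_n\},\{\mu_n\},\{\nu_n\},\{\delta_n\}\subset[0,1]$ satisfy*

(i) $\theta_n+\mu_n+\nu_n+\delta_n=1$;

(ii) $\theta_n\to0$ *and* $\sum_n\theta_n=\infty$;

(iii) $\liminf_n\delta_n>0$.

*Suppose also that at least one of the following holds:*

(a) $\theta_n=o(\mu_n+\nu_n)$, *which is automatic if* $\liminf_n(\mu_n+\nu_n)>0$;

(b) $\|x_{n+1}-x_n\|\to0$.

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique fixed point $x^*$ of $P_Ff$, which is the unique point of $F$ satisfying*
$$\langle(I-f)x^*,x-x^*\rangle\ge0,\quad\forall x\in F. \tag{4.2}$$
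*Conversely,* (b) *is necessary for this conclusion.*

*Proof* The necessity of (b) is clear. The contraction $P_Ff:C\to C$ has a unique fixed point $x^*$, and by (2.1) its fixed points are exactly the solutions of (4.2) in $F$. We use Sect. 2 with $\beta_n=1$, $C_n=C$ and $Q_n=Q$, and put
$$s_n=\|x_n-x^*\|,\qquad v=f(x^*)-x^*,\qquad\tau=\tfrac12(1-\rho^2),$$
$$J=\{n\ge0:\ s_{n+1}^2>(1-\tau\theta_n)s_n^2\}.$$
Since $\|y_n-x^*\|\le s_n$, it suffices to show that $s_n\to0$. If $J$ is finite, this follows from $\prod_n(1-\tau\theta_n)=0$. So assume that $J$ is infinite.

STEP 1. An inequality on $J$.

By (4.1),
$$x_{n+1}-x^*-\theta_nv=\theta_n\big(f(y_n)-f(x^*)\big)+\mu_n(x_n-x^*)+\nu_n(z_n-x^*)+\delta_n(Sz_n-x^*).$$
By Lemma 2.2, the four vectors in this convex combination have squared norms at most $\rho^2s_n^2$, $s_n^2$, $s_n^2$ and $s_n^2-\kappa r_n$, respectively. Hence (2.2) gives
$$\|x_{n+1}-x^*-\theta_nv\|^2\le(1-2\tau\theta_n)s_n^2-d_n, \tag{4.3}$$
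where
$$d_n=\delta_n\big(\kappa r_n+\mu_n\|x_n-Sz_n\|^2+\nu_n\|z_n-Sz_n\|^2\big)\ge0.$$
In particular, $s_{n+1}\le s_n+\theta_n\|v\|$.

For $n\in J$, expanding the left side of (4.3) gives $\tau\theta_ns_n^2+d_n<2\theta_n\langle v,x_{n+1}-x^*\rangle$. This forces $\theta_n>0$, and so
$$\tau s_n^2+\frac{d_n}{\theta_n}<2\langle v,x_{n+1}-x^*\rangle\le2\|v\|\,(s_n+\|v\|),\quad\forall n\in J. \tag{4.4}$$

STEP 2. $s_{n+1}\to0$ along $J$.

All bounds and limits in this step are taken along $J$. The left side of (4.4) is quadratic in $s_n$ and the right side is linear, so $s_n$ is bounded and $d_n=O(\theta_n)$. By (ii) and (iii), $r_n\to0$, and hence $x_n-z_n\to0$. Since $f(y_n)$ is bounded, (4.1) yields
$$x_{n+1}-x_n-\delta_n(Sz_n-x_n)\to0. \tag{4.5}$$
Moreover $x_n-Sz_n\to0$. Under (b), this follows from (4.5) and (iii). Under (a), it follows from $x_n-z_n\to0$ and
$$\min\big\{\|x_n-Sz_n\|^2,\|z_n-Sz_n\|^2\big\}\le\frac{d_n}{\delta_n(\mu_n+\nu_n)}\to0.$$

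By Lemma 2.3, every weak cluster point of $\{x_n\}_{n\in J}$ lies in $F$. By (4.5), $x_{n+1}-x_n\to0$. Therefore (4.2) gives
$$\limsup\,\langle v,x_{n+1}-x^*\rangle=\limsup\,\langle v,x_n-x^*\rangle\le0.$$
Now (4.4) shows that $s_n\to0$, and so $s_{n+1}\le s_n+\theta_n\|v\|\to0$.

STEP 3. $s_n\to0$ along the whole sequence.

For $n>\min J$, let $j(n)$ be the largest element of $J$ smaller than $n$. Then $j(n)\to\infty$. Since $s_{k+1}\le s_k$ for $k\notin J$, we have $s_n\le s_{j(n)+1}\to0$. □

The statement in [5] assumes neither (a) nor (b). Besides (2.3) and (i)–(iii), it assumes
$$\lambda_{n+1}-\lambda_n\to0\quad\text{and}\quad\frac{\nu_{n+1}}{1-\mu_{n+1}}-\frac{\nu_n}{1-\mu_n}\to0. \tag{4.6}$$
Step 2 of the proof there derives (b) from Suzuki's lemma with weights $\mu_n$. That lemma requires $\liminf_n\mu_n>0$, which implies (a). The next example shows that (4.6) cannot take the place of (a), and that $o$ cannot be weakened to $O$ in (a).

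*Example 4.1* Let $\mathcal H_1=\mathcal H_2=C=Q$ be any Hilbert space containing a unit vector $h$. Take $A=I$, $\lambda_n=1$ and $S=-I$, so that $F=\{0\}$ and $y_n=z_n=x_n$. Fix $L\ge0$, let $f\equiv(1+2L)h$, and set
$$\theta_n=\begin{cases}0,&n\text{ even},\\[2pt] \dfrac1{(1+L)(n+1)},&n\text{ odd},\end{cases}\qquad\mu_n=L\theta_n,\qquad\nu_n=0,\qquad\delta_n=1-(1+L)\theta_n.$$
Conditions (2.3), (i)–(iii) and (4.6) all hold. If $n$ is even, then $x_{n+1}=-x_n$. If $n$ is odd and $x_n=-h$, then
$$x_{n+1}=\big[(1+2L)\theta_n-L\theta_n+1-(1+L)\theta_n\big]h=h.$$
Thus $x_0=h$ gives $x_n=(-1)^nh$, which does not converge even weakly.

The zero values of $\theta_n$, which [5] allows, are not essential. For $L=0$, replace them by $4^{-n-1}$ and write $x_n=(-1)^nt_nh$. Then $t_0=1$ and $t_{n+1}=(1-\theta_n)t_n+(-1)^{n+1}\theta_n$. So $t_n$ decreases only at even $n$, and by at most $2\theta_n$. Hence $t_n\ge7/15$ for all $n$.

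*Remark 4.1* Failures of this kind are familiar for Halpern type iterations, and we claim no novelty for the idea of the example. See [17] on the control conditions, and [15,20] for counterexamples to related statements. Conditions on ratios of the parameters, in the spirit of (a), have also been studied for such iterations; cf. [9].

## 5 Mann type relaxed CQ algorithm

In this section
$$C=\{x\in\mathcal H_1:c(x)\le0\}\quad\text{and}\quad Q=\{y\in\mathcal H_2:q(y)\le0\},$$
where $c$ and $q$ are real-valued convex functions that are bounded on bounded sets. Such functions are continuous, hence weakly lower semicontinuous and everywhere subdifferentiable. Their subgradients are bounded on bounded sets, because $\xi\in\partial c(x)$ implies $\|\xi\|\le\sup_{\|h\|\le1}c(x+h)-c(x)$, and likewise for $q$.

Given $x_n$, choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and set
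$$\begin{aligned}
C_n&=\{x\in\mathcal H_1:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\\
Q_n&=\{y\in\mathcal H_2:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}.
\end{aligned} \tag{5.1}$$
The subgradient inequality gives $C\subset C_n$ and $Q\subset Q_n$. The following is [5, Theorem 5.1] without the hypothesis $\liminf_n\beta_n>0$.

**Theorem 5.1** *Let $C,Q,C_n,Q_n$ be as above, and let $S:\mathcal H_1\to\mathcal H_1$ be nonexpansive with $F\ne\emptyset$. Let $\{\alpha_n\},\{\beta_n\},\{\lambda_n\}$ be as in Theorem 3.1. Starting from any $x_0\in\mathcal H_1$, define*
$$\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nP_{C_n}(I-\lambda_nA^*(I-P_{Q_n})A)x_n,\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_{C_n}(I-\lambda_nA^*(I-P_{Q_n})A)y_n.
\end{cases}$$
*Then $\{P_Fx_n\}$ converges strongly to a point $z\in F$, and both $\{x_n\}$ and $\{y_n\}$ converge weakly to $z$.*

*Proof* Lemma 2.2 applies to the sets (5.1). The proof of Theorem 3.1 therefore carries over unchanged once the conclusion of Lemma 2.3 is verified for these sets.

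Suppose that $x_n\rightharpoonup w$, $r_n\to0$ and $x_n-Sz_n\to0$ along a subsequence. Then $z_n\rightharpoonup w$ and $z_n-Sz_n\to0$, so $Sw=w$ by Lemma 2.1. Since $z_n\in C_n$ and $P_{Q_n}Ay_n\in Q_n$, along the same subsequence we have
$$c(x_n)\le\langle\xi_n,x_n-z_n\rangle\to0,$$
$$q(Ax_n)\le\big\langle\eta_n,\,A(x_n-y_n)+(I-P_{Q_n})Ay_n\big\rangle\to0.$$
Weak lower semicontinuity gives $c(w)\le0$ and $q(Aw)\le0$. Hence $w\in F$. □

*Remark 5.1* The proof in [5] uses $x_{n+1}\in C_n$, which the algorithm does not guarantee. Using $z_n\in C_n$ instead closes this gap.
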